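# A Short Convergence Proof for Parallel Partial Proximal Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Bertsekas and Tseng for the parallel partial proximal minimization algorithm. Suppose that the cost function is closed, proper, convex, and bounded below, and that the proximal parameters are bounded away from zero. We derive one inequality with two free vector arguments. One choice of the arguments shows that the gradients of the proximal envelopes tend to zero along the iterates. A second choice shows that the costs converge to the optimal value when the set of minimizers is nonempty and compact. The first conclusion, originally proved for quadratic proximal terms, is obtained for the nonquadratic terms as well. Under the growth assumptions of Bertsekas and Tseng, we also recover their rate of convergence results, with some improvements.

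## 1. INTRODUCTION

Given a closed proper convex function $f:\mathbb R^n\to(-\infty,\infty]$, a partial proximal iteration replaces a vector $x$ by a vector

$$
w\in\arg\min_{y\in\mathbb R^n}\Big\{f(y)+\frac1c\sum_{i\in I}\phi(y_i-x_i)\Big\}.\tag{1}
$$

Here $c>0$, $I$ is a subset of $\{1,\dots,n\}$, and $\phi$ is a convex penalty such as $\phi(t)=t^2/2$. With this $\phi$ and $I=\{1,\dots,n\}$, we have the classical method of Martinet [Mar70] and Rockafellar [Roc76].

When $I$ is the same at all iterations, the unpenalized variables can be eliminated and the classical theory applies. This approach is taken by Ha [Ha90] and, for semidefinite proximal terms with a common kernel, by Li, Rockafellar, and Sun [LRS26]. Bertsekas and Tseng [BeT94] treat the case where several sets $I$ are used at once, the results are averaged, and both the sets and the weights change arbitrarily between iterations. Their main convergence theorem [BeT94, Prop. 2] assumes nondecreasing parameters $c$ and has two parts:

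(a) If $f$ has a nonempty compact set of minimizers, then the iterates are bounded, their cluster points are minimizers, and their costs tend to the optimal value.

(b) If $f$ is bounded below and $\phi$ is quadratic, then the values of $f$ and of its proximal envelope $F_c$ are nonincreasing along the iterates, and the gradients of $F_c$ tend to zero.

The proof in [BeT94] represents (1) as a block coordinate step on $F_c$ followed by an ordinary proximal step. It then derives two descent estimates, one for each part. Part (a) further requires auxiliary sequences, an interchange of limits, separate cases for bounded and unbounded parameters, and a subsequence along which the weights converge.

We know of no other published proof of the full theorem. The closest later arguments are those for majorization-minimization methods. Razaviyayn, Hong, and Luo [RHL13, Thm. 1] pass to the limit in the subproblem at a cluster point and then apply an optimality condition, assuming a fixed continuous surrogate function. Mairal [Mai13, Sec. 2], partly following Nesterov [Nes13], allows changing surrogates. He assumes that their difference from $f$ has a Lipschitz gradient, which excludes for example $\phi(t)=|t|^{3/2}$. The argument of [RHL13] can be adapted to give (a), but (b), where there may be no cluster point, would still need its own proof.

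In this paper both parts come from one observation: *a tangent plane to $F_c$ lies below every function in the infimum that defines $F_c$.* Comparison with the function indexed by the current iterate gives (b), for general $\phi$. Comparison with the function indexed by a minimizer then gives (a). The proof uses no decomposition of the iteration, no optimality conditions for subproblems, no formula for $\nabla F_c$, and no strict or strong convexity.

Section 2 states the observation as an inequality, and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats the rate of convergence.

## 2. A UNIFORM DESCENT INEQUALITY

Throughout the paper, $f$ is closed, proper, convex, and bounded below, as it is in both parts of the theorem. The function $\phi:\mathbb R\to\mathbb R$ is convex and continuously differentiable, with

$$
\phi(0)=0,\qquad \phi'(0)=0.
$$

In particular $\phi\ge0$. The class used in [BeT94], which comes from Kort and Bertsekas [KoB76], also requires that $\phi$ be strictly convex and that $\phi'(t)\to\pm\infty$ as $t\to\pm\infty$. We do not impose these two conditions.

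Let $\Phi(u)=\sum_{i=1}^n\phi(u_i)$ and, for $c>0$, define the envelope

$$
F_c(x)=\inf_{y\in\mathbb R^n}\Big\{f(y)+\frac1c\Phi(y-x)\Big\}.\tag{2}
$$

This function is real-valued because $f$ is proper and bounded below. It is convex because it is an infimal convolution of convex functions [Roc70, Thm. 5.4]. Like every real-valued convex function on $\mathbb R^n$, it has a subgradient at each point [Roc70, Thm. 23.4].

**Lemma 1:** Fix $x\in\mathbb R^n$ and $c>0$. Let $x'$ be a convex combination of vectors $w$ satisfying (1), each with its own set $I$. Then

$$
f(x')\le F_c(x)\le f(x).\tag{3}
$$

Moreover, every subgradient $g$ of $F_c$ at $x$ satisfies

$$
f(x')+\langle g,z-x\rangle\le f(y)+\frac1c\Phi(y-z)\qquad\forall\ y,z\in\mathbb R^n.\tag{4}
$$

**Proof:** If $w$ satisfies (1), then since $\phi\ge0$, we have for all $y$

$$
f(w)\le f(y)+\frac1c\sum_{i\in I}\phi(y_i-x_i)\le f(y)+\frac1c\Phi(y-x).
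$$

Hence $f(w)\le F_c(x)$, and $f(x')\le F_c(x)$ by convexity of $f$. Taking $y=x$ in (2) completes the proof of (3). For (4), use in turn (3), the subgradient inequality, and (2):

$$
f(x')+\langle g,z-x\rangle\le F_c(x)+\langle g,z-x\rangle\le F_c(z)\le f(y)+\frac1c\Phi(y-z).
$$

**Q.E.D.**

Relation (3) and its proof are due to Bertsekas and Tseng [BeT94, Lemma 2], whose convergence proof uses it only for monotonicity and boundedness. A similar bound is the starting point of [Mai13]. For quadratic $\phi$, the tangent plane comparison with $y=x$ and $z=x+cg$ gives the standard estimate $F_c(x)+\frac c2\|g\|^2\le f(x)$. Related descent inequalities for nonquadratic envelopes appear in [LaP22] and [OBLP23].

## 3. CONVERGENCE OF THE PARALLEL ALGORITHM

The parallel partial proximal minimization (PPM) algorithm of [BeT94] starts from any $x^0\in\mathbb R^n$. At iteration $k$ it selects $c^k>0$ and weights $\lambda_I^k\ge0$, indexed by the subsets $I$ of $\{1,\dots,n\}$ and summing to one. It then sets

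$$
x^{k+1}=\sum_{I:\ \lambda_I^k>0}\lambda_I^k\,w_I^k,\qquad
w_I^k\in\arg\min_{y\in\mathbb R^n}\Big\{f(y)+\frac1{c^k}\sum_{i\in I}\phi(y_i-x_i^k)\Big\}.\tag{5}
$$

As in [BeT94], these minima are assumed to be attained.

**Proposition 1:** Let $\{x^k\}$ be generated by (5), with $f$ bounded below and $c^k\ge\underline c>0$ for all $k$.

(a) If $f$ has a nonempty compact set of minimizers, then $\{x^k\}$ is bounded, $f(x^k)\to\min f$, and every cluster point of $\{x^k\}$ minimizes $f$.

(b) Whether or not $f$ has a minimizer, $\{f(x^k)\}$ and $\{F_{c^k}(x^k)\}$ are nonincreasing, and $g^k\to0$ for every choice of $g^k\in\partial F_{c^k}(x^k)$.

**Proof:** We begin with (b). By (3),

$$
F_{c^{k+1}}(x^{k+1})\le f(x^{k+1})\le F_{c^k}(x^k)\le f(x^k).
$$

Thus both sequences are nonincreasing, and $f(x^k)$ is finite for $k\ge1$. Since $f$ is bounded below, $f(x^k)-f(x^{k+1})\to0$.

Fix $u\in\mathbb R^n$ and $t>0$. Inequality (4) with $y=x^k$ and $z=x^k+tu$ gives

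$$
t\langle g^k,u\rangle\le f(x^k)-f(x^{k+1})+\frac{\Phi(-tu)}{\underline c},
\qquad\text{so}\qquad
\limsup_{k\to\infty}\,\langle g^k,u\rangle\le\frac{\Phi(-tu)}{\underline c\,t}.
$$

The last bound tends to zero as $t\downarrow0$, because $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Taking for $u$ the coordinate vectors and their negatives, we obtain $g^k\to0$.

For (a), recall that if one level set of a closed proper convex function is nonempty and bounded, then all its level sets are bounded [Roc70, Cor. 8.7.1]. Since $f(x^k)\le f(x^1)<\infty$ for $k\ge1$, the sequence $\{x^k\}$ is bounded. Let $x^*$ be a minimizer. Inequality (4) with $y=z=x^*$, together with part (b), gives

$$
0\le f(x^{k+1})-f(x^*)\le\langle g^k,x^k-x^*\rangle\to0.
$$

By lower semicontinuity, every cluster point minimizes $f$. **Q.E.D.**

Proposition 1 contains all of [BeT94, Prop. 2]. Indeed, a nondecreasing sequence $\{c^k\}$ is bounded below by $c^0$, and $g^k=\nabla F_{c^k}(x^k)$ whenever the envelope is differentiable.

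For completeness, we recall why the envelope is differentiable for every $\phi$ in the class of [BeT94]. For such $\phi$ the function $\Phi$ is coercive, so the infimum in (2) is attained at some $p$. The differentiable function $z\mapsto f(p)+\Phi(p-z)/c$ majorizes $F_c$ and agrees with it at $x$. Therefore the only subgradient of $F_c$ at $x$ is

$$
g=-\frac1c\nabla\Phi(p-x),\tag{6}
$$

and a convex function with a unique subgradient at a point is differentiable there [Roc70, Thm. 25.1].

Thus $\nabla F_{c^k}(x^k)\to0$ for this entire class, and not only for quadratic $\phi$. Bertsekas and Tseng also remark that $\{c^k\}$ need only be bounded away from zero, provided $\{F_{c^k}(x^k)\}$ is kept nonincreasing. Part (b) shows that this proviso always holds.

## 4. RATE OF CONVERGENCE

Let $X^*$ be the set of minimizers of $f$, let $f^*$ be the optimal value, and let $\rho(x)$ be the Euclidean distance from $x$ to $X^*$. We use the two growth assumptions of [BeT94, Sec. 4].

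**Assumption A:** $X^*$ is nonempty and compact, and for some $\alpha\ge1$, $\beta>0$, and $\delta>0$,

$$
\beta\rho(x)^\alpha\le f(x)-f^*\qquad\text{whenever }\rho(x)\le\delta.\tag{7}
$$

**Assumption B:** $X^*$ is nonempty, and $f$ is the sum of a differentiable convex function $h:\mathbb R^n\to\mathbb R$ and the indicator function of a closed convex set $C$. For some $\beta>0$ and $\delta>0$, the residual $r(x)=\|x-P_C[x-\nabla h(x)]\|$, where $P_C$ is the projection onto $C$, satisfies

$$
\beta\rho(x)\le r(x)\qquad\text{whenever }x\in C\text{ and }r(x)\le\delta.\tag{8}
$$

**Proposition 2:** Let $\{x^k\}$ be generated by (5) with $c^k\ge\underline c>0$, and let $e^k=f(x^k)-f^*$. The following hold for all sufficiently large $k$.

(a) Under Assumption A with $\alpha=1$, we have $e^k=0$.

(b) Under Assumption A, if there are $M>0$ and $\gamma\ge\alpha$ such that $\Phi(u)\le M\|u\|^\gamma$ for $\|u\|\le\delta$, then

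$$
e^{k+1}\le\frac M{c^k}\Big(\frac{e^k}{\beta}\Big)^{\gamma/\alpha}.
$$

(c) If $\phi(t)=t^2/2$, then under either Assumption A with $\alpha=2$ or Assumption B,

$$
e^{k+1}\le\frac{\beta c^k+2}{2\beta c^k+2}\,e^k.
$$

**Proof:** We make three preliminary observations. First, if $w$ minimizes $f+q$ with $q$ real-valued, convex, and differentiable, then $-\nabla q(w)\in\partial f(w)$ [Roc70, Thm. 23.8]. Second, the subgradient inequality, applied at the minimizer nearest to $w$, gives

$$
f(w)-f^*\le\|s\|\,\rho(w)\qquad\forall\ s\in\partial f(w).\tag{9}
$$

Third, under Assumption A the level sets of $f$ are compact, and $e^k\to0$ by Prop. 1. Hence, for large $k$, every $x$ with $f(x)\le f(x^k)$ has $\rho(x)\le\delta$, so (7) applies to it.

(a) Let $w^k$ be a vector of largest cost among the $w_I^k$ averaged in (5), so that $f(x^{k+1})\le f(w^k)$. Let $d^k$ be $w^k-x^k$ with the coordinates outside the corresponding set $I$ replaced by zero. The minimizing property of $w^k$ gives

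$$
f(w^k)+\frac1{c^k}\Phi(d^k)\le f(x^k),\qquad s^k:=-\frac1{c^k}\nabla\Phi(d^k)\in\partial f(w^k).
$$

In particular, $\Phi(d^k)/c^k\le e^k$, and $\{d^k\}$ lies in some closed ball.

Since $\Phi\ge0$, its gradient vanishes at each of its zeros. So $\Phi$ is positive on the compact subset of the ball where $\|\nabla\Phi\|\ge\beta\underline c/2$. It follows that for some $K\ge0$ we have $\|\nabla\Phi\|\le\beta\underline c/2+K\Phi$ on the whole ball. Therefore, for large $k$,

$$
\|s^k\|\le\beta/2+Ke^k<\beta.
$$

By (7) and (9), $\beta\rho(w^k)\le\|s^k\|\rho(w^k)$. This forces $w^k\in X^*$, and hence $e^{k+1}=0$.

(b) Here we follow [BeT94]. In (4), take $z=x^k$ and let $y$ be the minimizer nearest to $x^k$. For large $k$ this gives $e^{k+1}\le M\rho(x^k)^\gamma/c^k$, and (7) yields the claim.

(c) Write $c=c^k$ and $g=\nabla F_c(x^k)$, and let $p$ attain the infimum defining $F_c(x^k)$. By (6) and the first observation,

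$$
g=\frac{x^k-p}{c}\in\partial f(p),\qquad F_c(x^k)=f(p)+\frac c2\|g\|^2.
$$

We claim that $\beta\rho(p)\le\|g\|$ for large $k$. Under Assumption A this follows from (7) and (9), since $f(p)\le f(x^k)$. Under Assumption B, the vector $g-\nabla h(p)$ is normal to $C$ at $p$, so $p=P_C[p-\nabla h(p)+g]$. Since $P_C$ is nonexpansive, $r(p)\le\|g\|$. By Prop. 1(b) we have $\|g\|\le\delta$ for large $k$, and (8) proves the claim.

Combining the claim with (3) and (9), we obtain

$$
e^{k+1}\le f(p)-f^*+\frac c2\|g\|^2\le\Big(\frac1\beta+\frac c2\Big)\|g\|^2.
$$

On the other hand, (4) with $y=x^k$ and $z=x^k+cg$ gives $\frac c2\|g\|^2\le e^k-e^{k+1}$. Thus

$$
e^{k+1}\le\Big(1+\frac2{\beta c}\Big)(e^k-e^{k+1}),
$$

which rearranges to the stated bound. **Q.E.D.**

Proposition 2 implies Props. 3 and 4 of [BeT94]. Part (a) gives finite convergence without their assumption that the positive weights are bounded away from zero. Part (b) gives convergence of order $\gamma/\alpha$ when $\gamma>\alpha$, and superlinear convergence when $\gamma=\alpha$ and $c^k\to\infty$. In part (c) the factor is at most $(\beta\underline c+2)/(2\beta\underline c+2)<1$, so the costs converge Q-linearly, where [BeT94] states R-linear convergence.
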